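# No step-size rule improves the convergence exponent of the extragradient method for monotone equilibrium problems in real Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct one unconstrained equilibrium problem in $\ell^2$, with a monotone quadratic bifunction, and one starting point with the following property. For every sequence of positive step sizes and every large $N$, the first $N$ iterates of the extragradient (two-step proximal) method all have residual at least $cN^{-1/2}(\log N)^{-9}$. A constant step size attains $O(N^{-1/2})$ on the same problem. Since the problem is fixed before the step sizes, the bound covers self-adaptive rules, line searches, random rules, and rules that know the whole problem. The correction step may also be shorter than the prediction step by a bounded factor. For a given $N$, dimension $O(\log^2N)$ suffices. In that form the bound extends to constrained affine monotone variational inequalities and, for distant starting points, to inertial terms clipped by a prescribed sequence. Anchoring, averaging and unclipped inertia are not covered.

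**MSC:** 47H05; 47J20; 65K15; 90C60

**Keywords:** Equilibrium problem; Extragradient method; Self-adaptive step size; Lower complexity bound; Variational inequality

## 1 Introduction

Minimization problems, saddle-point problems, variational inequalities and Nash games can all be written as equilibrium problems [3]. Let $\mathcal M$ be a nonempty closed convex subset of a real Hilbert space $\mathcal Y$, and let $\mathcal L:\mathcal Y\times\mathcal Y\to\mathbb R$ vanish on the diagonal. One seeks $s^*\in\mathcal M$ with

$$\mathcal L(s^*,u)\ge0,\quad\forall u\in\mathcal M.\tag{1.1}$$

The bifunction is *monotone* if $\mathcal L(s,u)+\mathcal L(u,s)\le0$. It is of *Lipschitz type* [12] if

$$\mathcal L(s,v)\le\mathcal L(s,u)+\mathcal L(u,v)+c_1\|s-u\|^2+c_2\|u-v\|^2 .$$

Korpelevich's extragradient method [10] was carried over to (1.1) in [6, 15]:

$$\begin{cases}u_k=\arg\min_{u\in\mathcal M}\{\delta_k\mathcal L(s_{k-1},u)+\frac12\|s_{k-1}-u\|^2\},\\ s_k=\arg\min_{u\in\mathcal M}\{\delta_k\mathcal L(u_k,u)+\frac12\|s_{k-1}-u\|^2\}.\end{cases}\tag{1.2}$$

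The classical analysis uses a constant step below $1/(2\max\{c_1,c_2\})$. Many other choices have been proposed, from line searches [9] to self-adaptive rules that let the step grow again [13, 14]. Panyanak, Khunpanuk, Pholasa and Pakkaranang [13] combine (1.2) with a clipped inertial term and a Mann-type step anchored at the origin. They call the variants with a nonmonotone step-size rule accelerated, and report that this rule improves performance. Their work prompts a basic question: how much could the best possible step-size rule gain?

For monotone Lipschitz variational inequalities, a constant step gives a residual of order $N^{-1/2}$ [4, 8], and no constant step does better [7]. Anchored methods reach the optimal order $N^{-1}$ [5, 18].

Variable steps can change such exponents. Occasional long steps accelerate gradient descent [1], within limits established for predetermined schedules in [11]. For unconstrained biaffine games, Wu, Zheng, Cai and Luo [17] showed that step sizes alone accelerate the extragradient method to $O(N^{-2/3+\epsilon})$. With two step sizes in a fixed ratio they obtained $O(N^{-1+\epsilon})$. They asked whether this extends to convex–concave problems or monotone variational inequalities. Their lower bound $\Omega(N^{-2/3-\epsilon})$, for predetermined or independently sampled equal steps, is the closest earlier result known to us.

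In this study we show that on monotone equilibrium problems no rule gains more than a power of $\log N$ over a constant step. We do not model how a rule obtains its information. Instead we exhibit a single problem on which *every* step-size sequence is slow. Its bifunction has the form $\langle Ps+Qu,u-s\rangle$ of the Nash–Cournot test problem in [13, 15], with a nonsymmetric $P$. The construction also answers the question of [17] negatively for constrained problems, when the correction step lies between a fixed fraction of the prediction step and the prediction step itself.

The mechanism comes from the proximal subproblems, which treat part of the bifunction implicitly. A long step $\delta$ tilts a slowly rotating mode into a stiff direction and back. This amplifies the mode, and about $\delta^2$ short steps are needed to repair the damage. The difficulty is that tuned bursts of steps might make such amplifications cancel. We exclude this by comparing the amplitude with a polynomial whose zeros are all negative.

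Section 2 studies that polynomial. Section 3 proves the lower bounds, and Section 4 applies them to variational inequalities and inertial methods. Section 5 gives a worked example.

## 2 Preliminaries

Let $P,Q$ be bounded linear operators on $\mathcal Y$, with $Q$ self-adjoint and positive semidefinite. Put $A=P-Q$, $B=2Q$, $G=A+B$ and $\varphi(s)=\frac12\langle Bs,s\rangle$. We consider $\mathcal M=\mathcal Y$ and

$$\mathcal L(s,u)=\langle Ps+Qu,u-s\rangle=\langle As,u-s\rangle+\varphi(u)-\varphi(s).\tag{2.1}$$

Direct calculation shows that:

1. $\mathcal L$ is monotone if and only if $\langle As,s\rangle\ge0$ for all $s$;
2. $\mathcal L$ is of Lipschitz type with $c_1=c_2=\|A\|/2$;
3. the solution set of (1.1) is $\ker G$.

The *residual* is $\mathcal R(s)=\|\nabla_2\mathcal L(s,s)\|=\|Gs\|$. We regard $\mathbb C^d$ as a real Hilbert space of dimension $2d$.

Next, let $a_k,b_k,S_k>0$ for $1\le k\le n$, and let $\xi\in\mathbb C$. Starting from $(X_0,Y_0)=(1,0)$, define

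$$Y_k=S_k(Y_{k-1}+a_kX_{k-1}),\qquad X_k=X_{k-1}+\xi b_kY_k.\tag{2.2}$$

In terms of $\zeta_k=Y_k/X_k$, we have $X_k=(1+w_k)X_{k-1}$, where

$$\zeta_0=0,\qquad w_k=\xi b_kS_k(\zeta_{k-1}+a_k),\qquad\frac1{\zeta_k}=\xi b_k+\frac1{S_k(\zeta_{k-1}+a_k)}.\tag{2.3}$$

We view $X_n$ as a polynomial in $\xi$ and set $U(\nu)=\log X_n(\nu)$ for $\nu\ge0$. Recursion (2.3) is a Stieltjes continued fraction, and the sector argument that locates the zeros below is classical [16].

**Lemma 2.1**

(i) *We have $X_n(\xi)=\prod_j(1+\nu_j\xi)$ with all $\nu_j>0$. Hence $U$ is increasing and concave, with $U(0)=0$. Also $U(\nu)\ge\sum_k\log(1+\nu a_kb_kS_k)$.*

(ii) *Let $\xi\ne0$ lie in the closed first quadrant. Then the $w_k$ lie in that quadrant, the $\zeta_k$ lie in the closed fourth quadrant, and*

$$\sum_k\frac{|w_k|}{|1+w_k|}\le2U(|\xi|).\tag{2.4}$$

*Moreover, for $0\le\nu\le|\xi|$,*

$$\log|X_n(\xi)|\ge\max\{U(\operatorname{Re}\xi),\ 2U(\nu/2)-U(\nu)\}.\tag{2.5}$$

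*Proof* Let $\xi\neq0$ have argument $\alpha\in[0,\pi)$. Suppose that $\zeta_{k-1}$ lies in the closed convex sector $-\alpha\le\arg\zeta\le0$. Then so does the nonzero number $\zeta_{k-1}+a_k$. Both terms of $1/\zeta_k$ thus have argument in $[0,\alpha]$. Their sum is nonzero, and $\zeta_k$ lies in the sector again.

Consequently $\arg w_k\in[0,\alpha]$ and $X_n(\xi)\ne0$. Since $X_n$ has real coefficients and $X_n(0)=1$, the factorization follows. For $\xi=\nu>0$ we have $w_k\ge\nu a_kb_kS_k$. This proves (i) and the first assertion of (ii).

In (ii), the principal logarithms $\operatorname{Log}(1+w_k)$ lie in the closed first quadrant. By continuity along $[0,\xi]$, their sum equals $\sum_j\operatorname{Log}(1+\nu_j\xi)$. For $\operatorname{Re}w\ge0$ we have

$$\frac{|w|}{|1+w|}\le|\operatorname{Log}(1+w)|\le\sqrt2\log(1+|w|).$$

Therefore the left side of (2.4) is at most $\sqrt2\,|\sum_j\operatorname{Log}(1+\nu_j\xi)|\le2U(|\xi|)$.

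Finally, (2.5) follows factor by factor, because $(1+x/2)^2/(1+x)\le\sqrt{1+x^2}$ for $x\ge0$. □

The next lemma shows that small complex errors do not accumulate when the recursion forgets its past. Deducing stability from a zero-free region is a familiar device in the study of partition functions [2].

**Lemma 2.2** *Let $\xi\neq0$ lie in the closed first quadrant, and let $\theta>0$ be smaller than a suitable absolute constant. Let $\tilde a_k,\tilde b_k,\tilde S_k$ be complex numbers with $|\tilde a_k/a_k-1|\le\theta$ and $|\tilde b_k/b_k-1|\le\theta$. Suppose that each $k\le n$ admits an index $0\le j<k$ such that*

(a) $\sum_{r=j+1}^k|\tilde S_r/S_r-1|\le\theta$;

(b) *either $j=0$, or $\sum_{i\le j}a_iS_i\cdots S_{l-1}\le\theta a_l$ for some $l$ with $j<l\le k$.*

*Then (2.3)*, *with the perturbed coefficients, defines numbers $\tilde\zeta_k,\tilde w_k$ with*

$$\tilde\zeta_k=\zeta_k(1+O(\theta)),\qquad\sum_k\log|1+\tilde w_k|=\log|X_n(\xi)|+O(\theta U(|\xi|)).$$

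*The implied constants are absolute.*

*Proof* We prove the first estimate by induction on $k$. Of the induction hypothesis we use only $|\tilde\zeta_j-\zeta_j|\le|\zeta_j|/4$, so the constant does not grow. Let

$$\mathcal H=\{\zeta:-3\pi/4<\arg\zeta<\pi/4\}.$$

Then $\tilde\zeta_j\in\mathcal H\cup\{0\}$. Start the unperturbed recursion (2.2) from $(1,\zeta)$ at time $j$, call its value at time $k$ $(X(\zeta),Y(\zeta))$, and put $F=Y/X$. Thus $F(\zeta_j)=\zeta_k$.

By (a), $\Gamma_r=\prod_{i=j+1}^r\tilde S_i/S_i=1+O(\theta)$ for $j\le r\le k$. The numbers $\tilde\zeta_r/\Gamma_r$ obey (2.3) with coefficients $\tilde a_r/\Gamma_{r-1}$, $\tilde b_r\Gamma_r$ and $S_r$. Interpolate affinely between the unperturbed coefficients, at $\chi=0$, and these, at $\chi=1$, always starting from $\tilde\zeta_j$.

On a complex $\chi$-disc of radius comparable to $1/\theta$, the interpolated coefficients have argument in $(-\pi/4,\pi/4)$. Both $\mathcal H$ and $1/\mathcal H$ are convex cones, so (2.3) keeps the orbit in $\mathcal H$. The logarithm of its final value is therefore holomorphic in $\chi$, with imaginary part in an interval of length $\pi$. The Borel–Carathéodory inequality gives

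$$\tilde\zeta_k=F(\tilde\zeta_j)(1+O(\theta)).$$

If $j=0$, this completes the induction step. Let $j>0$. The affine function $X$ has no zero in $\mathcal H$, and $\operatorname{dist}(\zeta_j,\partial\mathcal H)\ge|\zeta_j|/\sqrt2$. Hence $|X(\tilde\zeta_j)|\ge\frac12|X(\zeta_j)|$.

Along the unperturbed orbit, $|1+w_r|\ge1$ and $|\zeta_{r-1}+a_r|\ge\max\{|\zeta_{r-1}|,a_r\}$. It follows that

$$|X(\zeta_j)|\ge1,\qquad|Y(\zeta_j)|\ge a_lS_l\cdots S_k,\qquad|\zeta_j|\le\sum_{i\le j}a_iS_i\cdots S_j.$$

Step $r$ of (2.2) has determinant $S_r$. Thus (b) yields

$$\left|\frac{F(\tilde\zeta_j)}{F(\zeta_j)}-1\right|=\frac{S_{j+1}\cdots S_k\,|\tilde\zeta_j-\zeta_j|}{|X(\tilde\zeta_j)|\,|Y(\zeta_j)|}\le\theta,$$

which finishes the induction. We now have $\tilde w_k=w_k(1+O(\theta))$, and (2.4) gives the second estimate. □

## 3 Main results

The problems constructed in this section satisfy the following conditions:

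($\mathcal L1$) $\mathcal M=\mathcal Y$, and $\mathcal L$ is a monotone bifunction of the form (2.1);

($\mathcal L2$) $\|A\|\le2$ and $\|B\|\le1$, so that one may take $c_1=c_2=1$;

($\mathcal L3$) the origin is the only solution.

The algorithm below leaves its parameters free. It reduces to (1.2) when $\rho_0=1$.

**Algorithm 1** (Extragradient method with arbitrary step sizes)

*STEP 0:* Fix $s_0\in\mathcal Y$ and $\rho_0\in(0,1]$, and set $k=1$.

*STEP 1:* Select $\delta_k>0$ and $\rho_k\in[\rho_0,1]$ in any way.

*STEP 2:* Compute $u_k=\arg\min_u\{\delta_k\mathcal L(s_{k-1},u)+\frac12\|s_{k-1}-u\|^2\}$.

*STEP 3:* Compute $s_k=\arg\min_u\{\rho_k\delta_k\mathcal L(u_k,u)+\frac12\|s_{k-1}-u\|^2\}$. Increase $k$ by one and return to *STEP 1*.

For (2.1), the two subproblems give

$$u_k=(I+\delta_kB)^{-1}(s_{k-1}-\delta_kAs_{k-1}),\qquad s_k=(I+\rho_k\delta_kB)^{-1}(s_{k-1}-\rho_k\delta_kAu_k).\tag{3.1}$$

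We first record the standard upper bound.

**Lemma 3.1** *Under* ($\mathcal L1$)–($\mathcal L3$)*, the choice $\delta_k=1/4$, $\rho_k=1$ gives $\min_{k\le N}\mathcal R(s_k)\le11\|s_0\|/\sqrt N$.*

*Proof* The usual extragradient estimate ([15]; compare [13, Lemma 3.3]) reads

$$\|s_k\|^2\le\|s_{k-1}\|^2-\tfrac12\big(\|s_{k-1}-u_k\|^2+\|u_k-s_k\|^2\big).$$

By (3.1), $Gs_k=4(s_{k-1}-s_k)+A(s_k-u_k)$. Hence $\sum_{k\ge1}\mathcal R(s_k)^2\le104\|s_0\|^2$. □

From now on, $C$ and the constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $\rho_0$.

Our problems are direct sums of small blocks. Let $0<\beta\le\frac14$ and $0\le\kappa\le\frac12$, and let $\lambda\in\mathbb C$ satisfy $0<|\lambda|\le1$ and $\operatorname{Re}\lambda\ge2\beta\kappa$. The *block* $(\beta,\kappa,\lambda)$ is the problem on $\mathbb C^2$ with $A=G-B$ and

$$G=\begin{pmatrix}\lambda&0\\0&1\end{pmatrix},\qquad B=\beta\Pi,\qquad\Pi=\begin{pmatrix}\kappa&-h\\-h&1-\kappa\end{pmatrix},\qquad h=\sqrt{\kappa(1-\kappa)}.$$

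Here $\Pi$ is an orthogonal projection. For $s=(x,z)$,

$$\langle Bs,s\rangle\le2\beta\kappa|x|^2+2\beta|z|^2\le\langle Gs,s\rangle,$$

so ($\mathcal L1$)–($\mathcal L3$) hold.

Consider one iteration with parameters $\delta,\rho$. Put

$$t=\delta\beta,\qquad c=\frac t{1+t},\qquad c'=\frac{\rho t}{1+\rho t},\qquad\sigma=c-c'-cc'.$$

The two inverses in (3.1) are $I-c\Pi$ and $I-c'\Pi$. The iteration is therefore multiplication by

$$E=I-\rho\delta(I+\sigma\Pi)G+\rho\delta^2(I-c'\Pi)G(I-c\Pi)G.$$

To write out its entries, define the real numbers

$$\begin{gathered}f=1-c\kappa,\quad f'=1-c'\kappa,\quad v=\delta(1-c+c\kappa),\quad v'=\delta(1-c'+c'\kappa),\quad K=\rho\delta^2cc'h^2,\\ S=1-\rho\delta(1+\sigma(1-\kappa))+\rho vv',\qquad g=\rho\delta(\sigma+c'v),\qquad g'=\rho\delta(\sigma+cv').\end{gathered}$$

Then

$$E=\begin{pmatrix}1-\rho\delta(1+\sigma\kappa)\lambda+\rho\delta^2ff'\lambda^2+K\lambda&h(g+\rho\delta^2cf'\lambda)\\ \lambda h(g'+\rho\delta^2c'f\lambda)&S+K\lambda\end{pmatrix}.\tag{3.2}$$

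The following estimates are uniform over all step sizes, however large or small.

**Lemma 3.2** *Let $\delta>0$ and $\rho\in[\rho_0,1]$.*

(i) *We have $S\asymp1+v^2$ and $g\asymp g'\asymp\delta c\,[(1-\rho)(1-c')+v]$. If $t\ge1$, then $v\ge1$ and $gg'/S\asymp\delta^2$.*

(ii) *The derivatives of $\log S$, $\log g$ and $\log g'$ with respect to $\kappa$ are $O(\min\{t,1/\kappa\})$.*

(iii) *Suppose that $|\lambda|\le\eta\kappa$, with $\eta$ small enough. Then*

$$E_{22}=S(1+O(\eta\min\{t,1\})),\qquad E_{12}=hg(1+O(\eta)),\qquad E_{21}=\lambda hg'(1+O(\eta)).$$

*Moreover, for a real number $\alpha=O(\delta)$,*

$$m:=E_{11}-E_{12}E_{21}/E_{22}=1+\alpha\lambda+O(\delta^2|\lambda|^2).\tag{3.3}$$

*Proof* Let $\tau=t/(1+t\kappa)\le\min\{t,1/\kappa\}$. The definitions give

$$\rho c\le c'\le c,\quad|\sigma|\le c,\quad\rho v'\le v\le v',\quad c\le\beta v,\quad\delta\kappa\le v\le\delta,\quad\delta c=\tau v.\tag{3.4}$$

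(i) The number

$$\delta(1+\sigma(1-\kappa))=v'+\delta c(1-c')(1-\kappa)$$

lies between $v'$ and $(1+c)v'$. Hence

$$1+\rho v'(\tfrac34v-1)\le S\le1+v^2,\qquad S=\rho vv'+O(1+v).\tag{3.5}$$

For $v\le\frac43$, the lower bound is at least $1-v+\frac34v^2\ge\frac23$. For larger $v$, it is at least $1+\rho_0v(\frac34v-1)$. Thus $S\asymp1+v^2$.

Since $c-c'=(1-\rho)c(1-c')$, we have

$$g=\rho\delta[(1-\rho)c(1-c')+c'(v-c)],\qquad g'=\rho\delta[(1-\rho)c(1-c')+c(v'-c')].$$

The remaining assertions follow from (3.4).

(ii) We have $\partial_\kappa v=\tau v$, $0\le\partial_\kappa v'\le\tau v$ and $\delta|\sigma|\le\tau v$. So $\partial_\kappa S=O(\tau(v+v^2))$, while $\partial_\kappa g$ and $\partial_\kappa g'$ are $O(\tau\delta cv)$. Now use (i).

(iii) By (3.4), $K\le\tau v^2$ and $K\le\delta v$. Therefore

$$K|\lambda|/S\lesssim\eta\min\{t,1\},\qquad K(1+v)/S\lesssim\delta.\tag{3.6}$$

Also $\delta^2c|\lambda|/g\lesssim\delta|\lambda|/v\le\eta$. This proves the three estimates on the entries.

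Next, $E_{12}E_{21}=K\lambda R$, where

$$R=\rho\Big(v+\frac\sigma{c'}+\frac{cf'}{c'}\delta\lambda\Big)\Big(v'+\frac\sigma c+\frac{c'f}c\delta\lambda\Big).$$

By (3.5), $E_{22}-R=q_0+q_1\lambda+q_2\lambda^2$, with real coefficients $q_0=O(1+v)$, $q_1=O(\delta(1+v))$ and $q_2=O(\delta^2)$. We have

$$m=1-\rho\delta(1+\sigma\kappa)\lambda+\rho\delta^2ff'\lambda^2+\frac{K\lambda(q_0+q_1\lambda+q_2\lambda^2)}{S+K\lambda}.$$

Now (3.6) gives (3.3), with $\alpha=Kq_0/S-\rho\delta(1+\sigma\kappa)$. □

We can now define the problem $\mathcal P_N$ for a large integer $N$. Put $\Lambda=\log N$. Let $\eta$ and $\beta_0$ be the largest integer powers of $2$ not exceeding $\Lambda^{-2}$ and $N^{-1/2}\Lambda^{-5}$, respectively. Let $\mathcal B$ be the set of powers of $2$ in $[\beta_0,\eta^2]$. Then $\mathcal P_N$ is the direct sum of the following problems:

- *Amplifiers.* For each $\beta\in\mathcal B$ and each power of two $\kappa\in[\beta/\eta,\eta]$, take the block $(\beta,\kappa,2\beta\kappa+\mathrm i\eta\beta)$.
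- *Monitors.* For each $\beta\in\mathcal B$, take the block $(N^{-3},\frac12,N^{-3})$, with $G$ and $B$ multiplied by $1-\beta$.
- *One rotation.* Take the space $\mathbb C$, with $G=\mathrm i\beta_0$ and $B=0$.

There are $J=O(\Lambda^2)$ summands. The starting point $s_0$ has first coordinate $J^{-1/2}$ in each summand, and its other coordinates vanish. Thus $\|s_0\|=1$. Put

$$\varepsilon_N=\frac{\eta\beta_0}{2\sqrt J}\ge\frac{c_*}{\sqrt N(\log N)^8},$$

where $c_*>0$ is an absolute constant. The construction depends only on $N$.

The next theorem is the main step. In its proof, the monitors limit the memory of the stiff coordinate, the amplifiers limit the number of long steps, and the rotation cannot be solved without many long steps.

**Theorem 3.3** *The problem $\mathcal P_N$ has dimension $O(\log^2N)$ and satisfies* ($\mathcal L1$)–($\mathcal L3$)*. For every $\rho_0\in(0,1]$ there is $N_0$ such that, for $N\ge N_0$, every run of Algorithm 1 on $\mathcal P_N$ from $s_0$ satisfies*

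$$\mathcal R(s_n)\ge\varepsilon_N,\qquad0\le n\le N.$$

*Proof* The three conditions pass to direct sums. Suppose that $\mathcal R(s_n)<\varepsilon_N$ for some run and some $n\le N$. Throughout, $N$ is large in terms of $\rho_0$, and step indices range over $1,\dots,n$.

Multiply the iterates by $\sqrt J$, and write $x_k$ for the first coordinate in a given summand, so that $x_0=1$. Our assumption implies

$$|x_n|\le\tfrac12\ \text{ in the amplifiers and the rotation},\qquad|x_n|\le N^3\ \text{ in the monitors}.\tag{3.7}$$

A subscript $k$ on a quantity from Lemma 3.2 refers to step $k$.

**Claim 1:** *There is $c_0=c_0(\rho_0)>0$ such that, in every amplifier and for all $i<l$,*

$$g'_ig'_l\prod_{i<r<l}S_r\lesssim N^{12}\exp\Big(-c_0\sum_{i<r<l}\min\{t_r,1\}\Big).\tag{3.8}$$

Consider the monitor with the same $\beta$, and mark its quantities with bars. Its matrix is (3.2) at the step $\bar\delta=(1-\beta)\delta$, and $\bar t=\bar\delta N^{-3}$. We have

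$$\bar E_{11}\ge1-2\bar t+C^{-1}N^3\bar t^{\,2}\min\{\bar t,1\}^2\ge1-O(1/N).$$

The other entries satisfy $\bar E_{12}\ge\bar g/2$, $\bar E_{21}\ge N^{-3}\bar g'/2$ and $\bar E_{22}\ge\bar S$. In particular, all entries are positive.

Expand the matrix product and keep only the term that enters the second coordinate at step $i$ and leaves it at step $l$. Together with (3.7), this gives

$$\bar g'_i\,\bar g_l\prod_{i<r<l}\bar S_r\lesssim N^6.\tag{3.9}$$

We compare these factors with those of the amplifier. Since $\bar c\ge N^{-3}c$ and $\bar v\asymp\delta$, Lemma 3.2(i) gives

$$g'\lesssim\delta c(1-\rho+\delta)\lesssim N^3\bar g\asymp N^3\bar g'.$$

It remains to prove

$$S\le\bar S\exp(-c_0\min\{t,1\}).\tag{3.10}$$

For $t\ge1$ we have $S\lesssim\delta^2(1/t+\eta)^2$ and $\bar S\gtrsim\delta^2$. Hence $S\le\bar S/2$ for $t\ge t_0$, where $t_0$ is a constant.

Let $t\le t_0$, and put $M=1-\rho\bar\delta+\rho\bar\delta^2$. Then $M\asymp1+\delta^2$ and $1/M\le1/(1-\rho/4)\le1+\rho/3$. For $\kappa=0$, formula (3.1) gives

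$$S|_{\kappa=0}=\frac{M+t}{(1+t)(1+\rho t)}\le M\,\frac{1+\rho t/3}{1+\rho t}.$$

By Lemma 3.2(ii), $S\le S|_{\kappa=0}\exp(C\eta t)$. The definition of $\bar S$ gives $\bar S=M(1+O(\bar c))$, and $\bar c\le tN^{-2}$. These estimates prove (3.10), and with it (3.8).

**Claim 2:** *Fix an amplifier $(\beta,\kappa,\lambda)$. Form $X_n$ and $U=U_\kappa$ from $a_k=g'_k/S_k$, $b_k=g_k/S_k$ and $S_k$. Then, with $\xi=\lambda h^2$,*

$$\log|X_n(\xi)|\lesssim\eta\Lambda\,U_\kappa(|\xi|)+\mathcal E(\kappa),\tag{3.11}$$

*where*

$$\mathcal E(\kappa)=\sum_k\min\{\kappa t_k,1\}+\eta^2\sum_{t_k\le1}t_k^2.$$

Here $|\lambda|\le3\eta\beta\le\eta\kappa$, so Lemma 3.2(iii) applies. Write the second coordinate as $\lambda hy_k$. Step $k$ becomes

$$y_k=E_{22}(y_{k-1}+\tilde a_kx_{k-1}),\qquad x_k=m_kx_{k-1}+\xi\hat b_ky_k,\tag{3.12}$$

where

$$\tilde a_k=\frac{E_{21}}{\lambda hE_{22}}=a_k(1+O(\eta)),\qquad\hat b_k=\frac{E_{12}}{hE_{22}}=b_k(1+O(\eta)).$$

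Set $m_k^*=m_k$ if $t_k\le1$, and $m_k^*=1$ otherwise. By Lemma 3.2(iii),

$$\tilde S_k:=E_{22}/m_k^*=S_k(1+O(\eta\min\{t_k,1\})).$$

We verify conditions (a) and (b) of Lemma 2.2 with $\theta\asymp\eta\Lambda$. Let $C_0$ be a large constant. Given $k$, take the largest $j\ge0$ with

$$\sum_{r=j+1}^k\min\{t_r,1\}\ge C_0\Lambda,$$

and take $j=0$ if there is none. In either case this sum is at most $C_0\Lambda+1$, which gives (a).

If $j>0$, let $l\le k$ be the last index with $t_l\ge1/N$. Steps $l,\dots,k$ contribute at most $2$ to the sum, so $l>j$. At step $l$, each of $\delta,c,v$ is at least $1/(2N)$, and hence $(g'_l)^2/S_l\gtrsim N^{-6}$. Claim 1 yields

$$\sum_{i\le j}\frac{a_iS_i\cdots S_{l-1}}{a_l}=\frac{S_l}{(g'_l)^2}\sum_{i\le j}g'_ig'_l\prod_{i<r<l}S_r\lesssim N^{19-c_0C_0}.$$

Choosing $C_0\ge20/c_0$ gives (b).

We now show by induction that $\tilde\zeta_k=y_k/x_k$ obeys the perturbed recursion (2.3) for suitable $\tilde b_k=b_k(1+O(\eta))$, and that

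$$x_k=m_k^*(1+\tilde w_k)x_{k-1}.\tag{3.13}$$

If $t_k\le1$, this is (3.12) with $\tilde b_k=\hat b_k$.

Let $t_k>1$. Lemma 2.2, applied to the first $k-1$ steps, gives $|\tilde\zeta_{k-1}+\tilde a_k|\ge a_k/2$. By (3.12) and Lemma 3.2(i), $x_k/x_{k-1}=m_k+W$, where

$$W=\xi\hat b_k\tilde S_k(\tilde\zeta_{k-1}+\tilde a_k),\qquad|W|\gtrsim\kappa|\lambda|\delta_k^2.$$

From (3.3) and $\kappa\ge\beta/\eta$ we obtain

$$\frac{|m_k-1|}{|W|}\lesssim\frac1{\kappa\delta_k}+\frac{|\lambda|}\kappa\lesssim\eta.$$

So $\tilde b_k=\hat b_k(1+(m_k-1)/W)$ has the required properties.

Finally, let $t_k\le1$. Because $\alpha$ in (3.3) is real,

$$\log|m_k|\ge-C(\delta_k\operatorname{Re}\lambda+\delta_k^2|\lambda|^2)\ge-C(\kappa t_k+\eta^2t_k^2).$$

Take logarithms of moduli in (3.13) and sum over $k$. Lemma 2.2 and $|x_n|\le1$ give (3.11).

**Claim 3:** *For every $\beta\in\mathcal B$,*

$$\#\{k:\delta_k>1/\beta\}\lesssim\beta^2\sum_{\delta_k\le1/\beta}\Big(\frac\Lambda\eta\delta_k+\eta^2\delta_k^2\Big).\tag{3.14}$$

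Fix $\beta$ and let $\kappa$ run over its amplifiers. Put $\kappa_0=\beta/\eta$, $\nu=\eta\beta\kappa/2$ and $V(\kappa)=U_\kappa(\nu)$. We have $\nu\le|\xi|\le6\nu$, so $U_\kappa(|\xi|)\le6V(\kappa)$ by concavity.

For $\kappa=\eta$ we also have $\operatorname{Re}\xi\ge\nu$. Since $\eta\Lambda$ is small, (2.5) and (3.11) give

$$V(\eta)\lesssim\mathcal E(\eta).\tag{3.15}$$

For every $\kappa$, the same two inequalities give

$$2U_\kappa(\nu/2)\le(1+C\eta\Lambda)V(\kappa)+C\mathcal E(\kappa).$$

By (2.2), $X_n(\nu/2)$ is a polynomial in the $a_k,b_k,S_k$ with nonnegative coefficients, of degree at most one in each variable. By Lemma 3.2(ii), halving $\kappa$ changes the logarithms of these variables by $O(\min\{\kappa t_k,1\})$. Thus, for $\kappa\ge2\kappa_0$,

$$\frac{V(\kappa/2)}{\kappa/2}\le(1+C\eta\Lambda)\frac{V(\kappa)}\kappa+C\frac{\mathcal E(\kappa)}\kappa.$$

There are $O(\Lambda)$ values of $\kappa$, and $\eta\Lambda^2\le1$. Iterating from (3.15), we find

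$$V(\kappa_0)\lesssim\sum_\kappa\frac{\kappa_0}\kappa\mathcal E(\kappa)\lesssim\sum_k\min\{\Lambda\kappa_0t_k,1\}+\eta^2\sum_{t_k\le1}t_k^2.\tag{3.16}$$

At $\kappa=\kappa_0$ we have $\nu=\beta^2/2$. Lemmas 2.1(i) and 3.2(i) therefore give

$$V(\kappa_0)\gtrsim\sum_{t_k>1}\log(1+t_k).\tag{3.17}$$

Since $\Lambda\kappa_0\le1/\Lambda$,

$$\min\{\Lambda\kappa_0t,1\}\le\frac{\log(1+t)}{\log(1+\Lambda)}.$$

So, for large $N$, the terms with $t_k>1$ in (3.16) can be absorbed by (3.17). What remains implies (3.14).

**Claim 4:** *In the rotation, $|x_n|>\frac12$.*

For $p=1,2$, let $T_p=\sum_{\delta_k\le1/\beta_0}\delta_k^p$, and put $Z=\Lambda T_1/\eta+\eta^2T_2$. By Claim 3, for each $\beta\in\mathcal B$ at most $C\beta^2Z$ steps exceed $1/\beta$. Grouping the steps in $(\eta^{-2},1/\beta_0]$ into the intervals $(1/\beta,2/\beta]$ gives

$$T_1\le N\eta^{-2}+C\eta^2Z,\qquad T_2\le N\eta^{-4}+C\Lambda Z.$$

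Hence $Z\le2N\Lambda\eta^{-3}+C\eta\Lambda Z$. It follows that $Z\lesssim N\Lambda^7$ and $T_2\lesssim N\Lambda^8$.

In particular $C\beta_0^2Z<1$, so no step exceeds $1/\beta_0$. In the rotation, step $k$ multiplies $x$ by $1-\mathrm i\rho_k\delta_k\beta_0-\rho_k\delta_k^2\beta_0^2$. Therefore

$$|x_n|\ge\prod_k(1-\delta_k^2\beta_0^2)\ge1-\beta_0^2T_2\ge1-C\Lambda^{-2}>\tfrac12.$$

This contradicts (3.7) and proves the theorem. □

A further direct sum gives one problem that is hard at every large horizon.

**Theorem 3.4** *There are a bifunction on $\ell^2$ satisfying* ($\mathcal L1$)–($\mathcal L3$)*, a point $s_0$ with $\|s_0\|\le1$, and a constant $c>0$ with the following property. For every $\rho_0\in(0,1]$ and all $N$ large enough in terms of $\rho_0$,*

$$\frac c{\sqrt N(\log N)^9}\le\inf_{\delta_k>0,\ \rho_k\in[\rho_0,1]}\ \min_{0\le n\le N}\mathcal R(s_n)\le\frac{11}{\sqrt N},$$

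*where $\{s_n\}$ is generated by Algorithm 1.*

*Proof* Take the Hilbert direct sum of the problems $\mathcal P_{2^j}$ over $j\ge j_0$, where $j_0\ge2$ is large enough for them to be defined. Divide the $j$th starting point by $j$. Then $\|s_0\|\le1$, and ($\mathcal L1$)–($\mathcal L3$) hold.

The iteration acts linearly on each summand separately. For the lower bound, apply Theorem 3.3 to the summand with $2^{j-1}<N\le2^j$. The upper bound is Lemma 3.1. □

The lower bound holds for each run separately. It therefore holds surely for random rules, and it holds for line searches even when their trial evaluations are not counted.

## 4 Applications

Fix $\rho_0$ and $N\ge N_0$. Both applications approximate the iteration (3.1), so we need a bound on the step sizes.

To obtain one, we add a real coordinate $q$ with $A=1$, $B=0$ and $q_0=1$. Step $k$ multiplies it by

$$M_k=1-\rho_k\delta_k+\rho_k\delta_k^2\ge\tfrac34.$$

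Choose $\Delta\ge2$ with $(3/4)^N\rho_0(\Delta^2-\Delta)\ge1$. Then, for $n\le N$,

$$\max_{k\le n}\delta_k>\Delta\quad\Longrightarrow\quad M_1\cdots M_n\ge1.\tag{4.1}$$

For $\mathcal L(x,y)=\langle\mathcal A(x),y-x\rangle$, problem (1.1) is the variational inequality $VI(\mathcal M,\mathcal A)$. With the subproblems taken over $\mathcal M$, Algorithm 1 becomes

$$y_k=P_{\mathcal M}(x_{k-1}-\delta_k\mathcal A(x_{k-1})),\qquad x_k=P_{\mathcal M}(x_{k-1}-\rho_k\delta_k\mathcal A(y_k)).\tag{4.2}$$

In the first corollary, the curvature of $\mathcal M$ takes over the role of $B$.

**Corollary 4.1** *There are a closed convex set $\mathcal M$ in dimension $O(\log^2N)$, an affine monotone $2$-Lipschitz operator $\mathcal A$, and a point $x_0\in\mathcal M$ within distance $2$ of a solution of $VI(\mathcal M,\mathcal A)$ with the following property. For all $\delta_k>0$ and $\rho_k\in[\rho_0,1]$, the iterates* (4.2) *satisfy*

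$$\|x_n-P_{\mathcal M}(x_n-\mathcal A(x_n))\|\ge\varepsilon_N/4,\qquad0\le n\le N.$$

*Proof* Take $A,B,\varphi,s_0$ from $\mathcal P_N$. For a large number $H$, put

$$\mathcal M=\{(s,p,q):p\ge\varphi(s)/H\},\qquad\mathcal A(s,p,q)=(As,H,q),\qquad x_0=(s_0,\varphi(s_0)/H,1).$$

The origin is a solution. The residual of $x_n$ is at least $|q_n|$, so by (4.1) we may assume that $\delta_1,\dots,\delta_n\le\Delta$.

Let $s,u$ range over a bounded set, and let $0<\gamma\le\Delta$. Since $\varphi(s)-\varphi(s-\gamma Au)=O(\gamma)$, the point

$$(s-\gamma Au,\ \varphi(s)/H-\gamma H)$$

lies outside the epigraph of $\varphi/H$ when $H$ is large. By the Lagrange conditions, its projection onto the epigraph is $(s',\varphi(s')/H)$, where

$$s'=(I+\gamma'B)^{-1}(s-\gamma Au),\qquad0\le\gamma'=\gamma+\frac{\varphi(s')-\varphi(s)}{H^2}.$$

The points $s'$ stay bounded, so $\gamma'-\gamma\to0$ uniformly as $H\to\infty$.

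By induction, the first component of $x_n$ tends to the iterate $s_n$ of (3.1), uniformly in the parameters and in $n\le N$. Taking $\gamma=1$ shows that the first component of the residual vector tends uniformly to $(I+B)^{-1}Gs_n$. This vector has norm at least $\varepsilon_N/2$ by Theorem 3.3. It remains to fix $H$ large enough. □

In each summand, $B$ and $\operatorname{Re}A$ are real positive semidefinite matrices, and $\operatorname{Im}A$ is diagonal. If one uses separate epigraphs for the real and imaginary parts of $s$, the same proof therefore gives a constrained convex–concave quadratic saddle-point problem. The value $H=\|\mathcal A(0)\|$ is very large, but it does not enter the upper bounds of [4].

The second corollary treats the inertial rule of [13].

**Corollary 4.2** *Let $\varrho_1,\dots,\varrho_N>0$ be prescribed. Modify Algorithm 1 by replacing $s_{k-1}$ in STEPS 2 and 3 with*

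$$s_{k-1}+\ell_k(s_{k-1}-s_{k-2}),\qquad\text{where }\ \ell_k\ge0,\quad\ell_k\|s_{k-1}-s_{k-2}\|\le\varrho_k.$$

*There are a problem of dimension $O(\log^2N)$ satisfying* ($\mathcal L1$)–($\mathcal L3$) *and a starting point $s_{-1}=s_0\ne0$ such that every run satisfies $\mathcal R(s_n)\ge\varepsilon_N\|s_0\|/4$ for $0\le n\le N$. The norm of $s_0$ is large in terms of $N$, $\rho_0$ and the $\varrho_k$.*

*Proof* Add the coordinate $q$ to $\mathcal P_N$, and multiply the starting point by a large number $H$. Its norm becomes $\sqrt2H$. After division by $H$, the inertial terms are perturbations of norm at most $\varrho_k/H$.

Suppose that $\delta_1,\dots,\delta_n\le\Delta$. The iteration matrices are then uniformly bounded, so Theorem 3.3 gives $\mathcal R(s_n)\ge H\varepsilon_N/2$ for large $H$.

Otherwise (4.1) gives, again for large $H$,

$$\frac{\mathcal R(s_n)}H\ge M_1\cdots M_n\Big(1-(4/3)^N\sum_k\frac{\varrho_k}H\Big)\ge\frac12.$$

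In both cases the assertion follows. □

Algorithms 1–4 of [13] reduce to this scheme when $\mathcal M=\mathcal Y$, the fixed-point mapping is the identity, and the anchoring weight is set to zero. Without the anchor, therefore, no replacement for their step-size rules can give a guarantee $\min_{n\le N}\mathcal R(s_n)\le C\|s_0-s^*\|N^{-\gamma}$ with $\gamma>1/2$ on this class.

## 5 Numerical illustration

The following values come from evaluating (3.2) directly. They are not used in the proofs.

**Example 5.1** Take $\rho=1$, $\beta=10^{-6}$, $\kappa=10^{-4}$ and $\lambda=2\cdot10^{-10}+10^{-7}\mathrm i$.

| Step | Multiplier $E_{11}$ of the slow mode | Modulus |
|---|---|---|
| $\delta=10^6$, same $G$ but $B=0$ | $\approx0.990-0.100\,\mathrm i$ | $\approx0.995$ |
| $\delta=10^6$, the block $(\beta,\kappa,\lambda)$ | $\approx0.995+2.400\,\mathrm i$ | $\approx2.60$ |
| $\delta=1/2$, the block $(\beta,\kappa,\lambda)$ | $\approx1-\lambda/2$ | $\approx1-10^{-10}$ |

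An implicit term of norm $10^{-6}$ turns a useful long step into a harmful one. At the rate in the last row, about $10^{10}$ ordinary steps are needed to undo it.

## 6 Conclusion

On one monotone quadratic equilibrium problem, the extragradient iterates have residual exponent $1/2$ under the best possible choice of positive step sizes. Self-adaptive rules remain useful for avoiding unknown constants and for exploiting favorable problems. They cannot improve the worst-case exponent, whereas anchoring can [5, 18].

We have not determined the exact power of the logarithm. The results also leave open unclipped inertia, step ratios that tend to zero or exceed one, and the unconstrained explicit method for nonlinear monotone operators.
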